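\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\eps}{\varepsilon}

\title{Computational Thresholds of Joint Verification-Correction Planning\\ for Large Scale Two-Layer Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verification planning chooses the tests and corrections that raise the confidence in a system above a deployment threshold. Exact planning visits exponentially many states, and the search methods used for large systems do not guarantee the value of their output. We ask when a near-optimal joint verification-correction strategy can be computed. We consider two-layer binary Bayesian networks with one target, costs no larger than the revenue, degree at most $\Delta$ and coupling strength at most $\rho$. Near-optimal means within $\eps$ of the optimum when the deployment threshold is relaxed by $\eps$. First, if $(\Delta+60)\rho\le1$ and every node has at most three parents, a near-optimal fully sequential strategy can be computed on a sub-network whose size does not depend on the size of the system. Next, among strategies with a bounded number of parallel batches, the same holds whenever $(\Delta-1)\rho<1$. It also holds whenever $(\Delta-1)\rho^2<1$, provided that corrections are absent, or are costly and of bounded strength. Finally, above each of these two bounds, near-optimal planning for a small fixed $\eps$ is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. For batch strategies, the limit of efficient planning is therefore the uniqueness threshold in general, and the Kesten--Stigum threshold when corrections are scarce.
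\end{abstract}

\section{Introduction}
System verification gathers the evidence that a system meets its requirements. It is organized by a strategy that schedules verification activities (VA), such as tests and inspections, and correction activities (CA), such as repairs. The two kinds of activity interact, because a correction both changes the confidence in the system and voids the earlier results that depend on the corrected part. A joint verification-correction strategy (JVCS) treats both kinds as decisions.

An optimal JVCS can be found by dynamic programming, but only for small systems. For large systems, Xu, Deng and Salado~\cite{XDS} proposed a tree search guided by upper confidence bounds. It performs well on their example, but their regret analysis concerns a single bandit problem and does not bound the value of the resulting strategy. They leave open the selection of sub-networks, the effect of the horizon, and the treatment of parallel activities. Behind these questions lies a more basic one: for which large systems can a near-optimal JVCS be computed at all?

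This paper studies that question for two-layer networks with one target and with costs no larger than the revenue. The answer depends on the degree $\Delta$ and the coupling strength $\rho$, and Table~\ref{tab:results} summarizes it. There are three contributions.

First, we give a planning method with a guarantee for fully sequential strategies, including invalidation and retesting. If $(\Delta+60)\rho\le1$ and nodes have at most three parents, it suffices to plan on a sub-network of radius $O(\log(1/\eps))$ around the target. The running time does not grow with the system.

Second, we treat strategies with a bounded number of parallel batches of any size. A sub-network suffices whenever $(\Delta-1)\rho<1$. When corrections are scarce, meaning that their costs are bounded below and their strengths are bounded above, it suffices in the much larger range $(\Delta-1)\rho^2<1$.

Third, we prove that neither of the last two bounds can be improved by any polynomial-time method, unless $\mathrm{NP}=\mathrm{RP}$. The hardness holds for sequential strategies too, so their critical coupling is $1/\Delta$ up to a factor that tends to $1$ as $\Delta$ grows. The second bound is the Kesten--Stigum bound. We know of no earlier worst-case hardness result that begins exactly there.

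\begin{table}[h]
\centering
\caption{Near-optimal planning on two-layer networks}\label{tab:results}
\begin{tabular}{llll}
\toprule
Strategies & Corrections & A sub-network suffices & Hard unless $\mathrm{NP}=\mathrm{RP}$\\
\midrule
Sequential (at most 3 parents) & arbitrary & $\rho\le 1/(\Delta+60)$ & $\rho>1/(\Delta-1)$\\
Boundedly many batches & arbitrary & $\rho<1/(\Delta-1)$ & $\rho>1/(\Delta-1)$\\
Boundedly many batches & scarce or absent & $\rho<1/\sqrt{\Delta-1}$ & $\rho>1/\sqrt{\Delta-1}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:frame} defines the planning problem. Section~\ref{sec:approach} presents the sub-network approach, and Section~\ref{sec:hard} constructs the hard instances. Section~\ref{sec:concl} lists limitations and open problems. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

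\subsection{Planning of Tests and Corrections}
Salado and Kannan~\cite{SK} modeled verification with Bayesian networks (BN), and Xu and Salado~\cite{XS} represented corrections as uncertain evidence. We use the resulting planning model of~\cite{XDS}. For observations alone, Krause and Guestrin~\cite{KG} gave exact algorithms on chains and proved $\mathrm{NP}^{\mathrm{PP}}$-hardness on polytrees. Several forms of decision-theoretic troubleshooting are NP-hard~\cite{VV} and hard to approximate~\cite{Lin}. However, these results do not locate a boundary between easy and hard systems in terms of the strength of their dependencies.

\subsection{Correlation Decay and the Uniqueness Threshold}
Weitz~\cite{Weitz} introduced a recursion that controls the effect of worst-case distant evidence up to the uniqueness threshold of the tree. For Ising models this threshold is $(\Delta-1)\rho=1$. Beyond uniqueness, approximate counting is hard for antiferromagnetic systems~\cite{Sly,SS}.

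The closest work to ours is that of Chen and Mossel~\cite{CM}. They showed that choosing a constant number of spins to maximize influence has a computational transition at uniqueness, and their algorithm also works by localization. Their problem is static and has no random observations. Their lower bound excludes running time polynomial in the size and in $1/\eps$. Here the number of activities is unbounded, decisions are adaptive, evidence can be invalidated, and the lower bound holds for a fixed $\eps$.

\subsection{Reconstruction and the Kesten--Stigum Threshold}
Random evidence travels less far than worst-case evidence. On a tree with binary symmetric noise, it carries information over long distances exactly when $(\Delta-1)\rho^2>1$~\cite{KS,EKPS}. Abbe and Boix-Adser\`a~\cite{AB} and Polyanskiy and Wu~\cite{PW} bounded the transmitted information on general graphs by a percolation probability. Above the threshold, weighted path counts recover hidden labels on random graphs~\cite{Mas,MNS}, and cross-validation can select among candidate estimates~\cite{HS}.

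In that literature the threshold concerns statistical estimation, and the problem becomes easier above it. We use the same tools to show that worst-case planning becomes hard above it.

\section{Verification Planning Framework}\label{sec:frame}

\subsection{System Verification with Two-Layer Bayesian Networks}
All nodes take the values $+1$ (pass) and $-1$ (fail). A two-layer network $\Omega$ has independent \emph{base parameters} $X_v$, with priors in $(0,1)$, and \emph{derived parameters} $Y_f$. Each derived parameter has a nonempty set of base parameters as parents, and we write $f$ for this set too. Different derived parameters may have the same parents. For example, base parameters may describe components and derived parameters their interfaces.

A derived parameter may have one VA, which is a binary child with an arbitrary conditional probability table. A base parameter can be examined through derived parameters that have it as their only parent. Any parameter may have one CA, which is virtual evidence with a likelihood ratio $\lambda\in(0,\infty)$.

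For an integer $\Delta\ge3$ and $\rho\in(0,1)$, the class $\mathcal N(\Delta,\rho)$ consists of the networks with
\begin{equation}\label{eq:class}
\bigl|\E[Y_f\mid X]\bigr|\le\rho\quad\text{for all }f,
\qquad
\sum_{f\ni v}\max(1,|f|-1)\le\Delta\quad\text{for all }v .
\end{equation}
The sum is called the \emph{load} of $v$. The graph and the tables are otherwise arbitrary.

A system state $s$ records the executed CAs and the valid VA results. Its belief $P_s$ is obtained in three steps: condition the prior $P$ on the valid results, multiply by $\lambda$ for each executed CA whose parameter passes, and normalize. A VA is eligible when it has no valid result, and its result is drawn from $P_s$. A CA can be executed once. It invalidates the VA results on its parameter and on the children of that parameter.

\subsection{Verification Planning Problems}
One base parameter $\theta$ is the target. The revenue is normalized to $1$. Each activity has a cost in $[0,1]$, and each VA has a failure cost in $[0,1]$ that is paid whenever it fails. Planning starts with no evidence. If the process stops in state $s$ with confidence $p=P_s(\theta=+1)$, the value of the strategy $\Psi$ at threshold $H$ is
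\[
U_H(\Psi)=\E\bigl[\,p\,\mathbf 1\{p>H\}-\text{total cost}\,\bigr].
\]
This is the objective of~\cite{XDS} for one target. Unlike~\cite{XDS}, we do not require VAs and CAs to alternate, and we leave the stopping time to the planner.

We consider two classes of strategies.
\begin{itemize}
\item A \emph{sequential} JVCS executes one activity at a time, with no limit on its horizon or size.
\item A \emph{$W$-batch} JVCS is a rooted tree with at most $W$ edges. Each edge carries a set of eligible VAs or a set of eligible CAs, of any size, which are executed in parallel. At each node, the planner uses all results so far to stop or to choose an outgoing edge.
\end{itemize}
A batch strategy can be run sequentially with the same value. Because the revenue jumps at $H$, we allow a tolerance in the threshold. A strategy $\Psi$ is \emph{$\eps$-optimal} in a class if
\[
U_{H-\eps}(\Psi)\ge U_H(\Psi')-\eps\quad\text{for every $\Psi'$ in the class.}
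\]

\section{Proposed Sub-network Approach}\label{sec:approach}

\subsection{Sub-network Selection}
Two base parameters are adjacent if they have a common child. Nodes that are not connected to $\theta$ can be deleted. The \emph{level} $\lev(v)$ is the distance from $v$ to $\theta$, and $\lev(f)$ is the largest level of a parent of $f$. Let $V_r$ be the set of base parameters of level at most $r$. Let $\Omega_r$ consist of all parameters of level at most $r$, with their activities. Unused parts of the network sum out, so a strategy on $\Omega_r$ has the same value on $\Omega$. The method has two steps:
\begin{itemize}
\item \textbf{Selection}: extract $\Omega_R$ for a radius $R=O(\log(1/\eps))$;
\item \textbf{Planning}: compute an optimal strategy on $\Omega_R$ at threshold $H-\eps$ by backward induction, enumerating the trees in the batch case.
\end{itemize}
The sub-network has $\operatorname{poly}(1/\eps)$ nodes. The method therefore uses $2^{\operatorname{poly}(1/\eps)}$ arithmetic operations, whatever the size of $\Omega$. The hidden constants depend only on $\Delta$, $\rho$ and the parameters $W,\gamma$ below.

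\subsection{Sequential Strategies}
Decay of correlations in each fixed state is not enough to justify the method. Distant activities alter the law of nearer results, which are then recorded and alter the law of still nearer results. The next theorem shows that this feedback dies out.

\begin{theorem}\label{thm:seq}
Let $(\Delta+60)\rho\le1$. For every network in $\mathcal N(\Delta,\rho)$ whose derived parameters have at most three parents, and every $\eps\in(0,H)$, the sub-network approach returns an $\eps$-optimal sequential JVCS.
\end{theorem}

\subsection{Batch Strategies}
For $\gamma\in(0,1)$, we call corrections \emph{$\gamma$-scarce} if every CA costs at least $\gamma$ and has $\lambda\in[\gamma,1/\gamma]$. This includes networks without CAs. The VAs may be arbitrarily cheap.

\begin{theorem}\label{thm:batch}
Fix $W\ge1$. For every network in $\mathcal N(\Delta,\rho)$ and every $\eps\in(0,H)$, the sub-network approach returns an $\eps$-optimal $W$-batch JVCS in each of the following cases:
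\begin{enumerate}
\item[(a)] $(\Delta-1)\rho<1$;
\item[(b)] $(\Delta-1)\rho^2<1$ and corrections are $\gamma$-scarce for a fixed $\gamma$.
\end{enumerate}
\end{theorem}

\section{Hard Instance Design}\label{sec:hard}

\subsection{Problem Description}
A \emph{polynomial-time planner} is a possibly randomized algorithm that, given the network and the history, chooses its next move in polynomial time. It need not write down the whole strategy.

\begin{theorem}\label{thm:hard}
Fix $\Delta\ge3$, $\rho\in(0,1)$ and a rational $H\in(0,1)$. Consider networks in $\mathcal N(\Delta,\rho)$ with at most three parents per node, in either of two scenarios:
\begin{enumerate}
\item[(a)] $(\Delta-1)\rho>1$ and the only activities are CAs;
\item[(b)] $(\Delta-1)\rho^2>1$ and the only activities are VAs.
\end{enumerate}
There is a constant $\eps>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time planner achieves $U_{H-\eps}\ge1/\operatorname{poly}(|\Omega|)$ on all those networks in which some single batch achieves $U_H\ge2\eps$. In particular, no polynomial-time planner is $\eps$-optimal, either among sequential strategies or among $W$-batch strategies for any $W\ge1$.
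\end{theorem}

The reduction starts from the following problem, which is NP-hard by Lemma~\ref{lem:span}. An instance of size $n$ consists of nonzero vectors $b_0,b_1,\dots,b_J$ over $\mathbb F_2$ and weights $w_1,\dots,w_J\in[0,1]$. A set $I\subseteq\{1,\dots,J\}$ \emph{spans} if $b_0$ lies in the span of $\{b_j:j\in I\}$. In a YES instance, some set of weight at most $1$ spans. In a NO instance, every spanning set has weight greater than $\log^3n$.

We rewrite the instance in terms of formal \emph{signs} and \emph{checks}, where a check is a set of two or three signs. Introduce a sign $z_i$ for each coordinate $i$. If $b_j$ has support $i_1<\dots<i_h$, introduce signs $t_{j,1},\dots,t_{j,h}$ and the checks
\[
\{t_{j,1},z_{i_1}\},\qquad \{t_{j,l-1},\,t_{j,l},\,z_{i_l}\}\quad(2\le l\le h).
\]
Write $t_j=t_{j,h}$. Two facts will be used.
\begin{enumerate}
\item[(F1)] If $I$ spans, then for any assignment of $\pm1$ to the signs, $t_0$ is determined by the products over the checks and by the signs $t_j$, $j\in I$. Indeed, the checks of $b_j$ multiply to $t_j\prod_lz_{i_l}$.
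\item[(F2)] If $I$ does not span, some set of signs contains $t_0$, avoids every $t_j$ with $j\in I$, and meets every check in an even number of signs. To find it, take a linear functional that is $1$ on $b_0$ and $0$ on $b_j$ for $j\in I$. Evaluate it on the unit vector of each $z_i$ and on the partial sum $e_{i_1}+\dots+e_{i_l}$ of each $t_{j,l}$, and keep the signs with value $1$.
\end{enumerate}

\subsection{Construction Method}\label{sec:construct}
By decreasing $\rho$ slightly, we may assume that it is rational. A \emph{link} on one, two or three base parameters is a derived parameter with $\E[Y_f\mid X]=\rho X_f$, where $X_f=\prod_{v\in f}X_v$.
\begin{itemize}
\item In Scenario (a), every link has a CA with ratio $\lambda$. We put $\eta=\rho(\lambda-1)/(\lambda+1)$ and take $\lambda$ so large that $(\Delta-1)\eta>1$.
\item In Scenario (b), every link has a VA that reveals $Y_f$, with no failure cost. We put $\eta=\rho^2$, so again $(\Delta-1)\eta>1$.
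\end{itemize}

Let $m\ge n$ be a polynomial bound on the number of signs and checks, and let $N\in\{m^3,m^3+1\}$ be odd. A \emph{block} has $2N^2$ inner base parameters with $\Delta$ half-edges each, and one \emph{hub} and $N$ \emph{ports} with one half-edge each. The half-edges are matched uniformly at random. Each matched pair becomes a link, and loops are discarded.

Let $K$ and $L$ be sufficiently large constant multiples of $\log m$. A \emph{probe} of a list of at most three blocks consists of $K$ links. Each of them is formed by drawing one uniformly random port from each block in the list.

The network has $L$ independent blocks for each sign, and one further block $G_0$ whose hub is the target $\theta$. It has the following probes:
\begin{enumerate}
\item a probe of $(G,G)$ for each block $G$ of each sign;
\item for each check, a probe for each choice of one block per sign of the check;
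\item a probe of $(G_0,G)$ for each block $G$ of $t_0$;
\item a probe of $(G)$ for each block $G$ of each $t_j$ with $j\ge1$.
\end{enumerate}
The activity on a link of type 4 that belongs to $t_j$ costs $\eps w_j/(LK)$. All other activities are free. The target has a prior $p_0$ slightly below $H$, and all other priors are $1/2$.

There are $O(mL^3K)$ draws of ports, so the probability that some port is drawn twice is $o(1)$. In that case the network is discarded. Otherwise every port has load at most $3$, and the network lies in $\mathcal N(\Delta,\rho)$.

\subsection{Discussion}
Above the threshold, the free activities in a block can reveal a noisy copy of its ports, but only up to one global sign. The block then behaves like a single hidden bit that can take part in many relations, although every node has bounded degree. Moving the confidence in $\theta$ requires buying enough of these bits to solve a linear system.

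The two thresholds differ because the planner chooses the direction of a correction, while the result of a test is random. Along a path, chosen evidence is attenuated by $\rho$ per step, whereas the information in random evidence is attenuated by $\rho^2$. For $\Delta=26$, batch planning with scarce corrections can be localized for all $\rho<0.2$, while cheap corrections make it hard for all $\rho>0.04$.

\section{Conclusion}\label{sec:concl}
This paper has located the limit of efficient near-optimal planning on two-layer verification networks. For a bounded number of batches, it is the uniqueness threshold in general and the Kesten--Stigum threshold when corrections are scarce. For sequential strategies with at most three parents per node, it lies between $1/(\Delta+60)$ and $1/(\Delta-1)$. Below these limits a sub-network of bounded size suffices. Above them no polynomial-time method works on every network, unless $\mathrm{NP}=\mathrm{RP}$.

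The results have three limitations. First, the algorithms cover two layers and one target, and they use a tolerance in the deployment threshold. Second, their running time is exponential in a power of $1/\eps$, with constants that deteriorate near the thresholds and with $W$. Third, the lower bounds concern the worst case and a small constant $\eps$, so they do not rule out good performance of heuristics on particular systems.

Three problems remain open. The first is sequential planning without corrections for $1/(\Delta+60)<\rho\le1/\sqrt{\Delta-1}$, where the proof of Theorem~\ref{thm:batch} fails because the set of tests is chosen too adaptively. The second is the exact sequential threshold with corrections, together with the critical cases. The third is the extension to deeper networks, where one correction can invalidate distant results.

\section*{Appendix}

\subsection*{A. Decay of Influence}
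Put $\beta=\operatorname{artanh}\rho$ and $\kappa=(\Delta-1)\rho$. Write $\|\nu-\nu'\|_A$ for the total variation distance between the marginals on a set $A$ of base parameters. Write $s|r$ for the state $s$ restricted to $\Omega_r$.

After the derived parameters are summed out, every belief has the form
\[
\nu(x)\propto\prod_v\psi_v(x_v)\prod_f\psi_f\bigl((x_v)_{v\in f}\bigr),
\qquad \max\psi_f\le e^{2\beta}\min\psi_f .
\]
The inequality holds because $\psi_f$ is a fixed nonnegative combination of two probabilities in $[\frac{1-\rho}2,\frac{1+\rho}2]$.

A \emph{walk} of length $j\ge0$ from $v_0$ is a sequence $(v_0,f_0,\dots,v_j,f_j)$ with $v_i\in f_i$ for all $i$, and with $v_{i+1}\in f_i\setminus\{v_i\}$ and $f_{i+1}\ne f_i$ for $i<j$. Its weight is $\prod_{i<j}\rho(f_i)$, where $\rho(f)=\rho$ if $|f|=2$ and $\rho(f)=\rho/(1-\rho)$ if $|f|\ge3$. Note that $\lev(f_j)\le\lev(v_0)+j+1$. For a set $M$ of derived parameters, let $D_M(v)$ be $4\beta$ times the total weight of the walks from $v$ whose last element is in $M$.

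The first lemma adapts the recursion of Weitz~\cite{Weitz}.

\begin{lemma}\label{lem:walk}
Let $\kappa<1$.
\begin{enumerate}
\item[(i)] The walks of length $j$ from $v$ have total weight at most $\Delta\kappa^j$.
\item[(ii)] Let $\nu,\nu'$ be beliefs. Suppose that $M$ contains every $f$ for which $\psi_f\ne\psi_f'$, or $\psi_w\ne\psi_w'$ for some $w\in f$. If $\psi_v=\psi'_v$ for all $v\in A$, then $\|\nu-\nu'\|_A\le\frac14\sum_{v\in A}D_M(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We show by induction that if the allowed choices of $f_0$ contribute $d$ to the load of $v$, then the total weight is at most $d\kappa^j$. This is clear for $j=0$. A choice $f_0=f$ gives $|f|-1$ choices of $v_1$, each with remaining load at most $\Delta-|f|+1$. The induction closes because $\rho(f)(\Delta-|f|+1)\le\kappa$. For $|f|\ge3$, this inequality follows from $\Delta-2\le(\Delta-1)(1-\rho)$.

(ii) We claim that the log-odds of $X_v$ under $\nu$ and $\nu'$ differ by at most $D_M(v)$ whenever $\psi_v=\psi_v'$. We prove this for every \emph{reduced system}, obtained by deleting some factors $\psi_f$ and freezing some base parameters. A frozen parameter may have different values in different factors, but the same values are used for $\nu$ and $\nu'$. In a reduced system, $D_M$ counts only walks through the remaining factors and unfrozen parameters, so it can only decrease. The logistic function is $\frac14$-Lipschitz. Hence coupling the coordinates of $A$ one at a time turns the claim into (ii), again in every reduced system.

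Use induction on the number of unfrozen parameters. Let $f_1,\dots,f_q$ be the remaining factors that contain $v$. Changing the value of $v$ in one factor at a time shows that the log-odds of $X_v$ equal
\[
\ln\frac{\psi_v(+)}{\psi_v(-)}+\sum_{i=1}^q\ln\frac{\E_{\nu_i}\psi_{f_i}(+,X)}{\E_{\nu_i}\psi_{f_i}(-,X)} .
\]
Here $\nu_i$ is the reduced system in which $f_i$ is deleted and $v$ is frozen to $+$ in $f_1,\dots,f_{i-1}$ and to $-$ in $f_{i+1},\dots,f_q$. Let $D^i_M$ be its walk sum. We compare the $i$th terms for $\nu$ and $\nu'$.

If $f_i\in M$, both terms lie in $[-2\beta,2\beta]$, so they differ by at most $4\beta$. Suppose now that $f_i\notin M$. If $f_i$ has no other unfrozen parent, the terms are equal.

If $f_i=\{v,w\}$, the term is a function of the log-odds of $X_w$ under $\nu_i$. Its derivative is a difference of two logistic values whose arguments differ by at most $4\beta$. It is therefore at most $\tanh\beta=\rho$ in absolute value, and the terms differ by at most $\rho D^i_M(w)$.

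If $|f_i|\ge3$, each of the two expectations changes in logarithm by at most $(e^{2\beta}-1)\|\nu_i-\nu_i'\|_{f_i\setminus v}$. Since $e^{2\beta}-1=2\rho/(1-\rho)$, the induction hypothesis bounds the difference by $\rho(f_i)\sum_{w}D^i_M(w)$, where $w$ runs over the other unfrozen parents.

A walk counted in $D_M^i(w)$, preceded by $(v,f_i)$, is a walk from $v$. Summing over $i$ proves the claim.
\end{proof}

For random evidence we use the following theorem.

\begin{lemma}[{\cite[Theorem 2]{PW}}]\label{lem:PW}
Let the $X_v$ be independent binary variables. Let the observations $Z_f$ be conditionally independent given $X$, where $Z_f$ depends on $(X_v)_{v\in f}$ through a channel with Kullback--Leibler contraction coefficient at most $\eta$. Open each $f$ independently with probability $\eta$. Then, for any sets $A$ and $O$,
\[
I(X_A;X_O\mid Z)\le\ln2\sum_{v\in A}\Pr(v\text{ is connected to $O$ through open sets }f).
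\]
\end{lemma}

By~\eqref{eq:class}, any observation of $Y_f$ factors through a binary symmetric channel with correlation $\rho$. That channel has contraction coefficient $\rho^2$~\cite{PW}, so the lemma applies with $\eta=\rho^2$.

\begin{lemma}\label{lem:local}
Let $r\ge0$ and $\ell\ge1$, and put $\tau(s)=\|P_s-P_{s|r+\ell}\|_{V_r}$.
\begin{enumerate}
\item[(a)] If $\kappa<1$, then $\tau(s)\le|V_r|\beta\Delta\kappa^\ell/(1-\kappa)$ for every state $s$.
\item[(b)] Let $s$ consist of a fixed set of at most $k$ CAs, with ratios in $[\gamma,1/\gamma]$, and of the results $y$ of a fixed set of VAs. If $y$ is drawn from the prior $P$, then
\[
\E\,\tau(s)\le\gamma^{-3k}\sqrt{|V_r|\,\bigl((\Delta-1)\rho^2\bigr)^\ell}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:walk} with $M=\{f:\lev(f)>r+\ell\}$. A walk from $V_r$ to $M$ has length at least $\ell$.

For (b), put $t=s|r+\ell$, $\Gamma=\gamma^{-k}$ and $O=\{v:\lev(v)\ge r+\ell\}$. The evidence in $s$ but not in $t$ involves only base parameters in $O$. Given $X_O$, the law of $X_{V_r}$ is therefore the same under $P_s$ and $P_t$. By convexity, $\tau(s)\le\E_{P_s}\xi$, where
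\[
\xi=\|P_t(\cdot\mid X_O)-P_t\|_{V_r}.
\]
Let $Q$ be the prior with the CAs of $t$ applied. We have $P_s\le\Gamma P(\cdot\mid y)$ and $P\le\Gamma Q$, so $\E\,\tau(s)\le\Gamma^2\E_Q\xi$.

Absorb the CAs of $t$ on base parameters into their priors. A CA on $Y_f$ is equivalent to a pass of an auxiliary test of $Y_f$, which passes with probability $\min(1,\lambda)$ if $Y_f=+1$ and $\min(1,1/\lambda)$ otherwise. Thus $Q$ is a network with independent base parameters, conditioned on an event of probability at least $1/\Gamma$. In that network, let $Z$ collect the auxiliary tests and the VAs of $t$. Pinsker's inequality and Jensen's inequality give
\[
\E_Q\xi\le\Gamma\sqrt{I(X_{V_r};X_O\mid Z)/2}.
\]
A shortest open path from $V_r$ to $O$ uses at least $\ell$ distinct sets $f$. From a given $v$, its first $\ell$ steps can be chosen in at most $\Delta(\Delta-1)^{\ell-1}$ ways. Lemma~\ref{lem:PW} therefore bounds the mutual information by $2|V_r|((\Delta-1)\rho^2)^\ell$.
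\end{proof}

\subsection*{B. Proofs of Theorems \ref{thm:seq} and \ref{thm:batch}}
Let $g(p)=p\min\{1,\max\{0,(p-H+\eps)/\eps\}\}$. This function is $(2/\eps)$-Lipschitz and satisfies
\[
p\,\mathbf 1\{p>H\}\le g(p)\le p\,\mathbf 1\{p>H-\eps\}.
\]
It therefore suffices to prove that, with terminal revenue $g$, restricting the planner to $\Omega_R$ loses at most $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Let $\Psi$ be optimal on $\Omega$ for the revenue $g$, and let $F_j$ be its expected spending at level $j$. Stopping at once has nonnegative value, so $\sum_jF_j\le1$.

\emph{Step 1: imitation.} Fix a radius $r$. An imitator maintains a simulated run of $\Psi$ on $\Omega$. It really executes the activities of that run that lie in $\Omega_r$, and it stops when the run stops. After a real VA, it draws the simulated result from a maximal coupling of the two predictive laws, conditionally on the real result. The other activities are only simulated. A CA outside $\Omega_r$ invalidates nothing inside, so both runs always have the same eligible activities in $\Omega_r$.

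Given the past of both runs, the next simulated result has the law prescribed by the simulated state alone. We may therefore generate the entire simulated run first and the real results afterwards. In Steps 2 and 3 we condition on the entire simulated run.

\emph{Step 2: one test.} Let $M$ consist of all $f$ outside $\Omega_r$, together with all $f$ inside whose real and simulated results ever differ. Lemma~\ref{lem:walk} applies with this $M$ to the simulated state $s$ and the real state $s'$ at every time.

Consider a VA on $f$ in $\Omega_r$ and a result $y$. The probability of $y$ given the parents of $f$ is the same function in both states. The odds of $Y_f$ vary by a factor of at most $e^{4\beta}$ over the values of the parents, and hence so does this function. Consequently,
\begin{equation}\label{eq:mult}
|P_{s'}(y)-P_s(y)|\le\delta_fP_s(y),\qquad
\delta_f=\frac{e^{4\beta}-1}4\sum_{v\in f}D_M(v).
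\end{equation}
Given that the simulated result is $y$, the real result differs with probability $(1-P_{s'}(y)/P_s(y))_+\le\delta_f$. At most four CAs can invalidate this VA, so it is executed at most five times. Hence $u_f:=\Pr(f\in M)\le5\,\E\delta_f$.

\emph{Step 3: contraction.} For $z\in(\kappa,1]$, put
\[
\alpha(z)=\frac{15\beta\Delta(e^{4\beta}-1)}{z-\kappa}.
\]
We have $\beta\le\rho/(1-\rho^2)$ and $e^{4\beta}-1=4\rho/(1-\rho)^2$. The hypothesis gives $1-\kappa\ge61\rho$ and $\Delta\rho\le1-60\rho\le(1-\rho)^3$. Thus $\alpha(1)\le60/61$, and we can fix $z<1$ with $\alpha(z)<1$.

Let $u^*=\max_fu_fz^{\lev(f)-r}$. By Lemma~\ref{lem:walk}(i),
\[
\E D_M(v)\le4\beta\sum_{j\ge0}\Delta\kappa^j\,u^*z^{r-\lev(v)-j-1}
=\frac{4\beta\Delta}{z-\kappa}\,u^*z^{r-\lev(v)} .
\]
For $f$ in $\Omega_r$, it follows that $u_f\le5\,\E\delta_f\le\alpha(z)u^*z^{r-\lev(f)}$. For $f$ outside, $u_fz^{\lev(f)-r}\le1$. Therefore $u^*\le\max(1,\alpha(z)u^*)$, which forces $u^*\le1$. We conclude that
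\[
\E\delta_f\le z^{r-\lev(f)}\quad\text{for $f$ in }\Omega_r,
\qquad \E D_M(\theta)=O(z^r).
\]

\emph{Step 4: choice of radius.} The imitator loses $O(z^r/\eps)$ in revenue. The quantity $P_s(\text{fail})$ is determined by the simulated run. So by~\eqref{eq:mult}, the imitator's expected failure cost on $f$ is at most $1+z^{r-\lev(f)}$ times that of $\Psi$. It pays the same activity costs inside $\Omega_r$ and nothing outside. For a constant $C$, its total loss is thus at most
\[
\mathrm{loss}(r)=\frac{Cz^r}{\eps}+\sum_{j\le r}F_jz^{r-j}-\sum_{j>r}F_j .
\]
Put $a=2/(1+z)>1$, so that $1-az=a-1$. In $\sum_{r=0}^Ra^r\,\mathrm{loss}(r)$, the coefficient of $F_j$ is negative for $j>R$. For $j\le R$, it is at most
\[
\frac{a^j}{1-az}-\frac{a^j-1}{a-1}=\frac1{a-1}.
\]
The whole sum is therefore at most $(C/\eps+1)/(a-1)$. Hence some $r\le R$ has
\[
\mathrm{loss}(r)\le\frac{C/\eps+1}{a-1}\,a^{-R},
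\]
which is at most $\eps$ for $R=O(\log(1/\eps))$. The imitator is a randomized strategy on $\Omega_R$, and the deterministic optimum on $\Omega_R$ is at least as good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Take the tree of an optimal $W$-batch strategy for the revenue $g$. Each node determines the executed CAs and the set of valid VAs, so only the results are random.

In case (a), measure functions of these results in the supremum norm, and put $\Gamma=1$. In case (b), measure them in the norm of $L^1(P)$. A batch with more than $1/\gamma$ CAs costs more than the revenue and can be removed. Every state then contains at most $k=W/\gamma$ CAs, and we put $\Gamma=\gamma^{-k}$.

We will choose radii $0=r_{W+1}<r_W<\dots<r_0=R$. Consider two versions of the tree, each with optimal stopping and branching. In the \emph{cut} version, every batch leading to depth $i$ is restricted to $\Omega_{r_i}$. In the \emph{subsidized} version the batches are unchanged, but the activities that would be cut are free. The subsidized version is worth at least the optimum.

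At a node of depth $i$, the two versions have the same executed CAs and valid VAs inside $\Omega_{r_i}$. This is because the earlier radii are larger and because a CA outside $\Omega_{r_i}$ invalidates nothing inside. In particular, the cut version is a feasible strategy on $\Omega_R$.

For a node $u$ of depth $i$ and a state $t$ on $\Omega_{r_i}$, define backwards
\[
\widetilde U_u(t)=\max\Bigl\{g\bigl(P_t(\theta=+1)\bigr),\ \max_{u'}\E_{P_t}\bigl[\widetilde U_{u'}-\text{cost}\bigr]\Bigr\}.
\]
Here $u'$ runs over the children of $u$, the cut batch is executed, and $\widetilde U_{u'}$ is evaluated at the new state restricted to $\Omega_{r_{i+1}}$. Let $U_u(s)$ be the value function of either version. All these functions take values in $[0,1]$. Let $e_i$ be the largest norm of $U_u(s)-\widetilde U_u(s|r_i)$ over the nodes of depth $i$, and let $e_i=0$ if there are none.

Put $t=s|r_i$ and $\tau=\|P_s-P_t\|_{V_{r_{i+1}}}$. The two stopping values differ by at most $2\tau/\eps$. For a child $u'$, the two continuation values differ by at most
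\[
\E_{P_s}|U_{u'}-\widetilde U_{u'}|+\bigl|(\E_{P_s}-\E_{P_t})[\widetilde U_{u'}-\text{cost}]\bigr| .
\]
The first term has norm at most $\Gamma e_{i+1}$. In case (b), this uses $P_s\le\Gamma P(\cdot\mid y)$, where $y$ denotes the valid results.

In the second term, the integrand depends only on $t$ and on the results of the cut batch. Given $X_{V_{r_{i+1}}}$, these results have the same law under $P_s$ and $P_t$. The batch has at most $\Delta|V_{r_{i+1}}|$ VAs, so the term is at most $(1+\Delta|V_{r_{i+1}}|)\tau$. Summing over the children gives
\[
e_i\le W\Gamma e_{i+1}+\Bigl(\frac2\eps+W\bigl(1+\Delta|V_{r_{i+1}}|\bigr)\Bigr)\tau_i ,
\]
where $\tau_i$ is the largest norm of $\tau$ at depth $i$.

Now $|V_r|\le(\Delta+1)^r$, and Lemma~\ref{lem:local} makes $\tau_i$ exponentially small in $r_i-r_{i+1}$. We can therefore choose $r_i=O(r_{i+1}+\log(1/\eps))$ so that the last term is at most $\eps/(2(W+1)(W\Gamma)^W)$. Then $R=O(\log(1/\eps))$ and $e_0\le\eps/2$. Both versions are within $\eps/2$ of the same number $\widetilde U_{\mathrm{root}}$, so the cut version loses at most $\eps$.
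\end{proof}

\subsection*{C. Proof of Theorem \ref{thm:hard}}
The next lemma combines a known reduction of Arora, Babai, Stern and Sweedyk~\cite{ABSS} with a result of Dinur and Steurer~\cite{DS}.

\begin{lemma}\label{lem:span}
It is NP-hard to distinguish the YES and NO instances of Section~\ref{sec:hard}.
\end{lemma}

\begin{proof}
A label cover instance is a bipartite graph with a label set $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(u,v)$. The edge is satisfied if $\pi_e$ sends the label of $u$ to the label of $v$. By~\cite[Corollary 1.4]{DS}, it is NP-hard to decide whether an instance of size $n'$ is satisfiable or has value at most $(\log n')^{-7}$.

Use the coordinates $(e,*)$ and $(e,\sigma)$ for $\sigma\in\Sigma$. The vector of a left pair $(u,\sigma)$ has ones at $(e,*)$ and $(e,\pi_e(\sigma))$ for all $e\ni u$. The vector of a right pair $(v,\sigma)$ has ones at $(e,\sigma)$ for all $e\ni v$. The weight of a vector is half the probability that a random edge contains its vertex. Let $b_0$ have ones at all coordinates $(e,*)$. A satisfying labeling gives vectors of total weight $1$ that sum to $b_0$.

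Conversely, suppose that vectors of total weight $w$ sum to $b_0$. They assign a list of labels to each vertex. On every edge $(u,v)$, the list of $u$ has odd size. Some $\sigma$ therefore has an odd number of preimages in that list, and $\sigma$ must be in the list of $v$. The two lists have total size at most $4w$ on at least half of the edges. Random labels from the lists thus satisfy a fraction at least $1/(8w^2)$ in expectation. In a NO instance this gives $w\ge(\log n')^{7/2}/\sqrt8$, which exceeds $\log^3n$ for large $n=\operatorname{poly}(n')$.
\end{proof}

To treat both scenarios together, we attach a \emph{reading} $Z_f$ to each link. In Scenario (b), $Z_f=Y_f/\rho$. In Scenario (a), the readings are only a tool of the analysis: independently for each link, $Z_f=X_f/\eta$ with probability $\eta$, and $Z_f=0$ otherwise. In both cases the readings are conditionally independent given $X$, and
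\begin{equation}\label{eq:reading}
\E[Z_f\mid X]=X_f,\qquad \E[Z_f^2\mid X]=1/\eta,\qquad |Z_f|\le1/\eta .
\end{equation}
In the next two lemmas, every base parameter, including $\theta$, has prior $1/2$. The first uses the path-counting method of~\cite{Mas,MNS}.

\begin{lemma}\label{lem:block}
In a block with hub $o$, let $h_v$ be the conditional expectation of $X_oX_v$ given the matching and the readings of the block. There is a constant $c=c(\Delta,\eta)\in(0,1]$ such that $\E h_v^2\ge c$ for every port $v$ and all large $N$.
\end{lemma}

\begin{proof}
Put $d=\Delta-1$ and $n_0=2N^2$, and let $S=\Delta n_0+N+1$ be the number of half-edges. Fix $q\in(1/(d\eta),1)$ and put $\ell=\lceil2\ln n_0/\ln(1/q)\rceil$. For large $N$,
\[
\frac{S}{\Delta(n_0-\ell)\,d\,\eta}\le q .
\]

A \emph{route} is a sequence of $\ell$ distinct inner vertices, each with an entry half-edge and a different exit half-edge. It prescribes $\ell+1$ pairs of half-edges that lead from $o$ to $v$. Let $\Phi$ be the sum, over the routes contained in the matching, of the product of the readings along the route.

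Any $j\le2\ell+2$ disjoint pairs are all matched with probability $(1+o(1))S^{-j}$, uniformly in $j$. By~\eqref{eq:reading}, each route that is present contributes $1$ to $\E[\Phi X_oX_v]$. Two routes that are present and share $j$ pairs contribute $\eta^{-j}$ to $\E\Phi^2$. Hence
\begin{equation}\label{eq:ratio}
\frac{\E\Phi^2}{(\E[\Phi X_oX_v])^2}\le(1+o(1))\,\E\bigl[(S/\eta)^{|\omega\cap\omega'|}\bigr],
\end{equation}
where $\omega,\omega'$ are independent uniformly random routes and $|\omega\cap\omega'|$ counts their shared pairs.

Fix $\omega$. The case $\omega'=\omega$ contributes at most $(S/\eta)q^\ell=o(1)$. Otherwise, the shared pairs form maximal runs along $\omega'$. These runs occupy disjoint positions of $\omega'$, and each follows a piece of $\omega$ in one of two directions. Prescribing the vertex and one half-edge at a position of $\omega'$ has conditional probability at most $1/(\Delta(n_0-\ell))$. Prescribing the second half-edge as well multiplies this by $1/d$.

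A run of $j$ pairs that starts at $o$ prescribes $j$ positions, $j-1$ of them fully. Its probability times $(S/\eta)^j$ is at most $dq^j$. The same holds for a run that ends at $v$. Any other run of $j$ pairs prescribes $j+1$ positions, $j-1$ of them fully. It contributes at most $q^j/(n_0-\ell)$, and it can be placed in at most $2\ell^2$ ways. Summing over all patterns of runs bounds the expectation in~\eqref{eq:ratio} by
\[
o(1)+\Bigl(1+\frac{dq}{1-q}\Bigr)^2\sum_{i\ge0}\Bigl(\frac{2\ell^2q}{(1-q)(n_0-\ell)}\Bigr)^i=O(1).
\]
Finally, $(\E[\Phi X_oX_v])^2=(\E[\Phi h_v])^2\le\E\Phi^2\cdot\E h_v^2$, which proves the lemma.
\end{proof}

For a set $I\subseteq\{1,\dots,J\}$, let $\mathcal B_I$ consist of all links except those of type 4 that belong to a sign $t_j$ with $j\notin I$. For a fixed network, let $T_I$ be the total variation distance between the laws of the readings on $\mathcal B_I$ given $\theta=+1$ and given $\theta=-1$.

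\begin{lemma}\label{lem:decode}
Put $c_1=c^2/10$. If $I$ spans and $m$ is large, then with probability at least $c_1$ the network is not discarded and $T_I\ge c_1$.
\end{lemma}

\begin{proof}
For the moment, keep the networks in which a port is drawn twice, and define $X_f$ with multiplicities. Define the \emph{overlap} of a block $G$ by
\[
a(G)=\frac1N\sum_{\text{ports }v}h_vX_v\in[-1,1].
\]
Lemma~\ref{lem:block} gives $\E[a(G)X_o]\ge c$, so $|a(G)|\ge c/2$ with probability at least $c/2$. By the choice of $L$, with probability $1-o(1)$ every sign has a block with $|a(G)|\ge c/2$.

The \emph{score} of a probe is the average of $Z_f\prod_{v\in f}h_v$ over its $K$ links. Condition on all base parameters and on the matchings and readings of the blocks. The $K$ terms are then independent and bounded by $1/\eta$, and their mean is the product of the overlaps of the probed blocks. Put $\zeta=c^3/200$. By Hoeffding's inequality and the choice of $K$, with probability $1-o(1)$ every score is within $\zeta$ of its mean.

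For each sign, select the block whose probe of type 1 has the highest score. On the two events above, its overlap satisfies $a^2\ge c^2/4-2\zeta$, so $|a|\ge c/4$. Assign to each formal sign the sign of the overlap of its selected block. Since $(c/4)^3>\zeta$, the scores of types 2 and 4 reveal the product over every check and the value of every $t_j$ with $j\in I$. By (F1), they reveal $t_0$.

Let $G_*$ be the selected block of $t_0$. Multiply the score of $(G_0,G_*)$ by the decoded value of $t_0$, and truncate the result to $[-1,1]$. With probability $1-o(1)$, the resulting statistic $\widehat\theta$ is within $\zeta$ of $a(G_0)|a(G_*)|$. The variable $a(G_*)$ depends only on the blocks of $t_0$ and their probes of type 1, so it is independent of $(a(G_0),\theta)$. Therefore
\[
\E[\theta\,\widehat\theta]\ge c\cdot\frac c4-\zeta-o(1).
\]
For a fixed network, $\E[\theta\,\widehat\theta\mid\Omega]\le T_I$. Discarding has probability $o(1)$, so $\E[T_I\mathbf 1\{\text{not discarded}\}]\ge2c_1$ for large $m$. The lemma follows because $T_I\le1$.
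\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose a rational $p_0\in(0,H)$ and a rational $\eps>0$ with
\[
\frac{p_0}{1-p_0}\Bigl(1+\frac{c_1}2\Bigr)>\frac H{1-H},
\qquad \eps\le\min\Bigl\{H-p_0,\ \frac{p_0c_1}6\Bigr\}.
\]
Build the network of Section~\ref{sec:construct}. This takes randomized polynomial time.

\emph{YES instances.} Let $I$ be a spanning set of weight at most $1$. Executing all activities on $\mathcal B_I$ in one batch costs at most $\eps$. By Lemma~\ref{lem:decode}, with probability at least $c_1$ we have a valid network with $T_I\ge c_1$. The quantity $T_I$ does not depend on the prior of $\theta$. We show that the expected revenue is then at least $3\eps$.

In Scenario (b), let $\Lambda$ be the likelihood ratio of the results in favor of $\theta=+1$. Then
\[
c_1\le T_I=\E\bigl[(1-1/\Lambda)_+\mid\theta=+1\bigr]
\le\frac{c_1}2+\Pr\Bigl(\Lambda>1+\frac{c_1}2\Bigm|\theta=+1\Bigr).
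\]
When $\Lambda>1+c_1/2$, the confidence exceeds $H$. The expected revenue equals $\Pr(\theta=+1,\ p>H)$, which is at least $p_0c_1/2\ge3\eps$.

In Scenario (a), the CA on a link multiplies the belief by a factor proportional to
\[
1+\eta x_f=(1-\eta)+2\eta\,\mathbf 1\{x_f=1\}.
\]
First give $\theta$ the prior $1/2$, and expand the product as in the random-cluster representation~\cite{FK}. The belief is obtained by drawing a set $F\subseteq\mathcal B_I$ with probability proportional to
\[
(1-\eta)^{|\mathcal B_I\setminus F|}(2\eta)^{|F|}\,2^{-\operatorname{rank}F},
\]
and then drawing $x$ uniformly subject to $x_f=1$ for all $f\in F$. Here links are viewed as vectors over $\mathbb F_2$. The mean of $\theta$ is therefore the probability that the unit vector of $\theta$ lies in the span of $F$.

Given the rest of $F$, a link belongs to $F$ with probability $\eta$ or $2\eta/(1+\eta)\ge\eta$. So $F$ stochastically dominates the set of links with a nonzero reading. Those readings determine $\theta$ if their links span its unit vector, and they are independent of $\theta$ otherwise. They thus span it with probability exactly $T_I$. Hence $\theta$ has mean at least $c_1$, and the CAs multiply its odds by at least $(1+c_1)/(1-c_1)$. With the prior $p_0$, the confidence exceeds $H$, and the revenue is at least $H\ge3\eps$.

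In both scenarios, a single batch achieves $U_H\ge2\eps$.

\emph{Arbitrary strategies.} Consider any run of any strategy on any valid network. Let $I$ be the set of those $j$ for which an activity was executed on some link of type 4 that belongs to $t_j$.

Suppose that $I$ does not span. Flip all base parameters in $G_0$ and in every block of every sign in the set given by (F2). This preserves $X_f$ for each link that carries evidence, and it flips $\theta$. All other priors are uniform, so the confidence is exactly $p_0\le H-\eps$ and there is no revenue.

A run with positive net payoff at threshold $H-\eps$ must therefore have a spanning set $I$ and cost less than $1$. Its cost is at least $\eps\sum_{j\in I}w_j/(LK)$, and $LK=O(\log^2n)$. For large $n$, it follows that $I$ has weight at most $\log^3n$. This cannot happen in a NO instance.

\emph{The decision procedure.} Suppose that a planner as in the theorem exists. Build the network and simulate the planner. In Scenario (b), this only requires sampling the BN once from its prior. In Scenario (a), there is nothing to sample. Accept if the resulting set $I$ spans and has weight at most $\log^3n$, which can be checked by Gaussian elimination.

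A NO instance is never accepted. On a YES instance, with probability at least $c_1$ the network admits a batch of value at least $2\eps$. The planner then has value at least $1/\operatorname{poly}(n)$. Payoffs are at most $1$, so its payoff is positive with at least that probability, and the instance is accepted. Repetition and Lemma~\ref{lem:span} give $\mathrm{NP}=\mathrm{RP}$.

Finally, an $\eps$-optimal planner would achieve $U_{H-\eps}\ge\eps$ on these networks, so it is excluded as well.
\end{proof}

\end{document}
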